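# Exact cost of improving on the Hellinger distance as a substitute for the Bures distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hellinger distance between density matrices determines the squared Bures distance within a factor of 2, and the root fidelity within $\pm1/8$. We find how far these guarantees can be improved in the worst case over all pairs of $n$-dimensional states. Let $E_k$ be the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $2k$. Among formulas of degree $k$ in the relative unitary and in its conjugate, the least error for the root fidelity is exactly $E_k$, for every $n\ge2$. For $k=1$, both guarantees of the Hellinger distance are optimal. The same constants govern communication between two parties who share randomness and hold classical descriptions of the states. A fixed accuracy $\varepsilon$ with $E_k<\varepsilon<E_{k-1}$ costs $\Theta(n^{1-1/(2k-1)})$ bits with interaction and $\Theta(n^{2-2/k})$ bits without it. In particular, any fixed accuracy better than $E_1=1/8$ costs $\Omega(n^{2/3})$ bits. The upper bounds rest on an extension of principal angles to mixed states. The communication lower bounds use correlated random density matrices.

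## 1. Introduction

Choosing a distance between quantum states involves a compromise between operational meaning and ease of evaluation. For density matrices $\rho$ and $\sigma$, the root fidelity and the affinity are

$$F=\|\sqrt\rho\sqrt\sigma\|_1,\qquad A=\operatorname{tr}(\sqrt\rho\sqrt\sigma),$$

where $\|\cdot\|_p$ is the Schatten norm. The squared Bures and Hellinger distances are $D_{\rm B}=2-2F$ and $D_{\rm H}=2-2A$. The known inequalities $F^2\le A\le F$ [1] give

$$D_{\rm B}\le D_{\rm H}\le 2D_{\rm B},\qquad \left|F-A-\tfrac18\right|\le\tfrac18. \tag{1}$$

Kumar, Vasan and Kumar [2] emphasize that $D_{\rm H}$ is easier to compute than $D_{\rm B}$, and obtain its exact mean and variance for Hilbert–Schmidt and Bures–Hall random states. For the Bures distance in the Hilbert–Schmidt ensemble, see [3]. The calculation in [2] works because $A(U\rho U^\dagger,\sigma)$ has degree one in $U$ and in $\bar U$, so that Weingarten functions of orders one and two suffice. The affinity is also an inner product of unit vectors. Two distant parties can therefore estimate it with a number of bits independent of the dimension [4].

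In this work we determine how much of either advantage must be given up to improve Eq. (1). Theorem 2 gives the optimal constants for formulas of each degree. Theorem 3 gives the order of the communication cost at every fixed accuracy other than the thresholds $E_k$. Both concern the worst case over all states, with no condition on ranks or spectra.

The closest earlier bounds concern matrix norms. Linear sketches of the Schatten $2k$-norm have dimension $\Theta(n^{2-2/k})$ [5,6], and Yang [7] recently obtained nearly optimal bounds for linear sketches of other Schatten norms. For unrestricted one-way messages, Li and Woodruff [8] proved nearly linear lower bounds for such norms at small error. Arunachalam, Girish and Lifshitz [9] proved an interactive $\Omega(\sqrt n)$ bound for a promise problem on the trace of four unitaries. Estimation of $F$ from copies of a state [10] is a different problem. We know of no published determination of the thresholds or exponents for the fidelity.

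Several ideas are borrowed. Theorem 1 applies the integral representations of [11–14], which are related to [15], to a particular block matrix. The use of moment matching and Bernstein's constant in lower bounds follows [16], and a moment-preserving path also appears in [7]. Appendix C adapts the clean-up argument of Girish, Sinha, Tal and Wu [17].

## 2. Scalar approximation constants

We first compile the one-variable quantities in which the answers are expressed. Let $\mathcal P_k$ be the space of real even polynomials of degree at most $2k$, and put

$$E_k=\min_{p\in\mathcal P_k}\max_{0\le x\le1}|x-p(x)|.$$

Then $E_0=1/2$, $E_1=1/8$, $E_2\approx0.0676$ and $E_3\approx0.0459$. Moreover, $2kE_k\to\beta=0.2801\ldots$, which is Bernstein's constant [18,19].

### 2.1. Matching moments

For probability measures on $[0,1]$, write $\bar\mu$ for the mean of $\mu$. Write $\mu\sim_k\nu$ if $\mu$ and $\nu$ have the same integrals on $\mathcal P_k$. By the Hahn–Banach theorem, some signed measure of total variation one annihilates $\mathcal P_k$ and gives $x$ the integral $E_k$. Its positive and negative parts each have mass $1/2$, so

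$$\max_{\mu\sim_k\nu}(\bar\mu-\bar\nu)=2E_k. \tag{2}$$

For $0<a<1$ we also define

$$b_k(a)=\min\{\bar\nu:\ \mu\sim_k\nu,\ \bar\mu\ge a\}.$$

This sequence is nondecreasing, starts at $b_0(a)=0$, and tends to $a$ by Eq. (2). We have $b_1(a)=a^2$. Indeed, $\bar\nu\ge\int x^2d\nu=\int x^2d\mu\ge a^2$, with equality for $\mu=\delta_a$ and $\nu=(1-a^2)\delta_0+a^2\delta_1$.

### 2.2. Relative error

For $k\ge1$, let $\kappa_k$ be the least $\kappa$ for which some $q\in\mathcal P_k$ satisfies

$$1-x\le q(x)\le\kappa(1-x),\qquad 0\le x\le1. \tag{3}$$

Then

$$\kappa_1=2,\qquad \kappa_2=\frac{17+7\sqrt7}{27}\approx1.316,\qquad \kappa_k=1+\frac{\beta+o(1)}k. \tag{4}$$

To see this, note that $q=(1-x^2)g$ with $g\in\mathcal P_{k-1}$. For $k=1$, $g$ is constant, which gives $\kappa_1=2$. For $k=2$, the conditions at the endpoints force $g\ge1-x^2/2$. The choice $g=1-x^2/2$ satisfies the left inequality in Eq. (3), so $\kappa_2=\max_{[0,1]}(1+x)(1-x^2/2)$.

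In general, Eq. (3) implies $\kappa_k\ge1+2E_k$. For the converse, fix $\eta>0$ and choose $L$ such that $w=(1-x^2)^L\le(1+\eta)(1-x)$ on $[0,1]$. Write $1-|x|=(1-x^2)g-w|x|$, where now $g$ is even and $C^2$ on $[-1,1]$. By Jackson's theorem, $g$ is within $O(k^{-2})$ of $\mathcal P_{k-1}$. Approximating $|x|$ from $\mathcal P_{k-L}$ as well, we approximate $1-x$ from $\mathcal P_k$ with relative error $\delta=(1+\eta)E_{k-L}+O(k^{-2})$. Hence $\kappa_k\le(1+\delta)/(1-\delta)$, and Eq. (4) follows.

## 3. Optimal formulas of finite order

We say that a real function $\Phi$ of two $n$-dimensional states has *order $k$* if, for all $\rho$ and $\sigma$, the function $U\mapsto\Phi(U\rho U^\dagger,\sigma)$ on the unitary group is a polynomial of degree at most $k$ in the entries of $U$ and at most $k$ in their conjugates. The coefficients may depend arbitrarily on $\rho$ and $\sigma$.

The affinity has order one. For any function of order $k$, the method of [2] expresses the mean and variance over a unitarily invariant ensemble through eigenvalue averages, using Weingarten functions of orders up to $k$ and $2k$.

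### 3.1. Principal angles for mixed states

For $t>0$, put $\rho_t=\rho(\rho+t)^{-1}$ and $\sigma_t=\sigma(\sigma+t)^{-1}$. For $j\ge1$, define

$$M_j(\rho,\sigma)=(2j-1)\int_0^\infty\operatorname{tr}\left[(\rho_t\sigma_t)^j\right]dt. \tag{5}$$

The integrand is at most $\min(n,t^{-2})$, and $M_j$ has order $j$.

Suppose that $\rho=P/m$ and $\sigma=Q/m$ for projectors of rank $m$. Then $F$ is the mean cosine of their principal angles, and $M_j=\operatorname{tr}[(PQ)^j]/m$ is the $2j$-th moment of these cosines. This description extends to all states.

**Theorem 1.** *For any density matrices $\rho,\sigma$ there is a probability measure $\mu$ on $[0,1]$ such that*

$$F(\rho,\sigma)=\int x\,d\mu,\qquad M_j(\rho,\sigma)=\int x^{2j}\,d\mu\quad(j\ge1). \tag{6}$$

*Moreover, $M_j$ does not decrease when a quantum channel is applied to both states.*

*Proof.* Set

$$\Omega=\begin{pmatrix}\rho&0\\0&\sigma\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=\sqrt\Omega\,J\sqrt\Omega .$$

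Let $h(s)=\operatorname{tr}(B-s\Omega)_+$ be the trace of the positive part. This function is convex and nonincreasing. It vanishes for $s\ge1$, and $h(0)=F$.

Since $\operatorname{tr}B=0$ and $\operatorname{tr}\Omega=2$, we have $h(s)+s=\frac12\|B-s\Omega\|_1$. Conjugation by $\operatorname{diag}(1,-1)$ shows that this convex function is even. Hence the right derivative satisfies $h'(0)\ge-1$. There is therefore a probability measure on $[0,1]$ with $\mu((s,1])=-h'(s)$, and

$$h(s)=\int(x-s)_+\,d\mu(x),\qquad s\ge0.$$

Taking $s=0$ gives the first identity.

For $s,t>0$, let $N_t(s)$ be the number of singular values of $\sqrt{\rho_t}\sqrt{\sigma_t}$ that exceed $s$. This is the number of eigenvalues of $(\Omega+t)^{-1/2}B(\Omega+t)^{-1/2}$ that exceed $s$. By Sylvester's law of inertia, it is also the number of eigenvalues of $B-s\Omega$ that exceed $st$. Thus

$$h(s)=s\int_0^\infty N_t(s)\,dt.$$

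Multiply by $2j(2j-1)s^{2j-2}$ and integrate over $s>0$. The left side becomes $\int x^{2j}d\mu$ and the right side becomes $M_j$.

For the last assertion we use

$$\|B-s\Omega\|_1=\inf\{\operatorname{tr}(\Omega Y):\ Y\ge\pm(J-s)\}.$$

For invertible $\Omega$ this is the usual variational formula for the trace norm, after a congruence. The general case follows by replacing $\Omega$ with $\Omega+\delta$ and letting $\delta\downarrow0$. The adjoint of a channel, applied blockwise, maps each feasible $Y$ for the output states to a feasible matrix for the input states, with the same objective value. So a channel cannot decrease $h(s)$, and hence cannot decrease $M_j$. ∎

### 3.2. The optimal constants

**Theorem 2.** *Let $n\ge2$ and $k\ge1$, and let $\Phi$ range over functions of order $k$.*

*(a) The least value of $\sup_{\rho,\sigma}|\Phi-F|$ is $E_k$.*

*(b) The least $\kappa$ for which some $\Phi$ satisfies $D_{\rm B}\le\Phi\le\kappa D_{\rm B}$ for all states is $\kappa_k$.*

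*Both optima are attained by linear combinations of $1,M_1,\dots,M_k$ whose coefficients do not depend on $n$.*

*Proof.* Integrate $|x-p(x)|\le E_k$, or twice Eq. (3), against the measure of Theorem 1. This gives the required functions.

Conversely, let $\rho(\theta)$ be the pure state with vector $(\cos\theta,\sin\theta,0,\dots,0)$, and take $\sigma=\rho(0)$. Then $F=|\cos\theta|$, while $\Phi(\rho(\theta),\sigma)$ is a trigonometric polynomial of degree at most $2k$ and period $\pi$. Its even part is $p(\cos\theta)$ for some $p\in\mathcal P_k$, and obeys the same bounds as $\Phi$. The definitions of $E_k$ and $\kappa_k$ finish the proof. ∎

For $k=1$, both parts of Eq. (1) are therefore optimal. The next order gives

$$D_{\rm B}\ \le\ 2-3M_1+M_2\ \le\ \frac{17+7\sqrt7}{27}\,D_{\rm B}. \tag{7}$$

The middle expression can be averaged as in [2]. Let $\rho$ have a unitarily invariant law and let $\sigma$ be fixed. With $x_i=\operatorname{tr}\rho_t^i$ and $y_i=\operatorname{tr}\sigma_t^i$, the first two Weingarten formulas give

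$$\mathbb EM_1=\frac1n\int_0^\infty\mathbb E[x_1]\,y_1\,dt,$$

$$\mathbb EM_2=\frac3{n^2-1}\int_0^\infty\mathbb E\Big[x_1^2y_2+x_2y_1^2-\frac{x_2y_2+x_1^2y_1^2}{n}\Big]dt .$$

## 4. Comparison with arbitrary protocols

We now drop all restrictions on the form of the estimate. Alice knows the matrix $\rho$ and Bob knows $\sigma$. They share randomness and may perform arbitrary measurable local computations. A protocol must succeed with probability at least $2/3$ on every admissible input. Its cost is the worst-case number of classical bits sent.

In an *interactive* protocol both parties speak and Bob answers. In a *one-way* protocol only Alice speaks. In a *simultaneous* protocol each party sends one message to a referee, who also sees the shared randomness.

**Theorem 3.** *Fix $k\ge1$ and one of the following tasks.*

*(a) Estimate $F$ within $\pm\varepsilon$, where $E_k<\varepsilon<E_{k-1}$.*

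*(b) Distinguish $F\ge a$ from $F\le b$, where $0<a<1$ and $b_{k-1}(a)<b<b_k(a)$.*

*As $n\to\infty$, the least cost is*

$$\Theta\big(n^{1-\frac1{2k-1}}\big)\ \text{ (interactive)},\qquad \Theta\big(n^{2-\frac2k}\big)\ \text{ (one-way or simultaneous)}.$$

*The implied constants depend on $\varepsilon$, or on $a$ and $b$. The lower bounds already hold for normalized real projectors of equal rank.*

The first three cases of (a) are as follows.

| Accuracy | Interactive | One-way or simultaneous |
|---|---|---|
| $1/8<\varepsilon<1/2$ | $\Theta(1)$ | $\Theta(1)$ |
| $E_2<\varepsilon<1/8$ | $\Theta(n^{2/3})$ | $\Theta(n)$ |
| $E_3<\varepsilon<E_2$ | $\Theta(n^{4/5})$ | $\Theta(n^{4/3})$ |

In (b), the affinity decides the problem whenever $b<a^2$. The lower bound below shows that $a^2<b<a$ forces $\Omega(n^{2/3})$ bits. In particular, this cost applies to distinguishing $D_{\rm B}\le d$ from $D_{\rm B}\ge\kappa d$ for any fixed $1<\kappa<2$ and $0<d<4-2\kappa$.

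### 4.1. Upper bounds

It suffices to estimate $M_1,\dots,M_k$ with small constant error and small failure probability. For (a), this follows from Theorem 2. For (b), the vectors of even moments up to order $2k$ of measures with mean at least $a$, and of measures with mean at most $b$, form two compact sets. They are disjoint because $b<b_k(a)$, so their distance is positive. By Theorem 1, $(M_1,\dots,M_k)$ lies in the set that corresponds to the correct answer.

Fix $j\le k$ and a small $\eta>0$. Put $t_i=(\eta/n)(1+\eta)^i$, starting at $i=0$ and stopping at the first $t_i\ge1/\eta$. With $w_i=(2j-1)(t_i-t_{i-1})$, the parties form

$$X=\bigoplus_{i\ge1}w_i^{1/(2j)}\rho_{t_i},\qquad Y=\bigoplus_{i\ge1}w_i^{1/(2j)}\sigma_{t_i}.$$

On $[t_{i-1},t_i]$ we have $\rho_{t_i}\le\rho_t\le(1+\eta)\rho_{t_i}$, and likewise for $\sigma$. The trace in Eq. (5) is monotone in each of its two positive arguments. The omitted ranges of $t$ contribute $O_j(\eta)$, and $M_j\le1$. Therefore

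$$\operatorname{tr}\left[(XY)^j\right]=M_j+O_j(\eta). \tag{8}$$

Furthermore,

$$\|X\|_{2j},\|Y\|_{2j}\le1,\qquad \|X\|_2^2,\|Y\|_2^2\le s, \tag{9}$$

for an integer $s=O_{j,\eta}(n^{1-1/j})$. The first bound holds because $\operatorname{tr}\rho_t^{2j}$ decreases in $t$ and $(2j-1)\int_0^\infty\operatorname{tr}\rho_t^{2j}\,dt=1$. For $j=1$ it implies the second. For $j\ge2$, use $\operatorname{tr}\rho_t^2\le1/t$ and sum the geometric series $\sum_it_i^{1/j-1}$.

Appendix A estimates the trace in Eq. (8) with $O(s^{2j/(2j-1)})$ bits interactively, or with $O(s^2)$ bits simultaneously. Summing over $j\le k$ gives the upper bounds.

### 4.2. Two correlated random density matrices

For $k=1$ the lower bound only says that some communication is needed, so let $k\ge2$. We may assume that we are distinguishing $F\ge a$ from $F\le b$, and that there are measures with

$$\mu\sim_{k-1}\nu,\qquad \bar\mu>a>b>\bar\nu.$$

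In task (a), use Eq. (2) and choose $a-b>2\varepsilon$. In task (b), take measures attaining $b_{k-1}(a)$ and mix the same small amount of $\delta_1$ into both.

**A path with constant moments.** We construct an integer $L$ and a piecewise smooth path $r:[0,1]\to[0,1]^L$ such that

$$r_1=\dots=r_{k-1}\equiv1,\qquad \sum_lr_l(\tau)^{2j}\ \text{ is constant for }1\le j\le k-1, \tag{10}$$

and whose average $\bar r=L^{-1}\sum_lr_l$ satisfies $\bar r(0)>a$ and $\bar r(1)<b$.

Choose sequences $(\xi_l)$ and $(\xi'_l)$ in $[0,1]$ whose empirical measures converge to $\mu$ and $\nu$. Starting from $\xi_1,\dots,\xi_{L_0}$, move each $\xi_l$ linearly to $\xi'_l$, one after another. Since the moments match, the power sums in Eq. (10) change by $o(L_0)$, uniformly along this motion.

Now fix distinct $z_1,\dots,z_{k-1}\in(0,1)$ and a small $\eta>0$, and append $\lceil\eta L_0\rceil$ copies of each $z_i$. The map $z\mapsto(\sum_iz_i^{2j})_{j=1}^{k-1}$ has nonsingular Jacobian. For large $L_0$, the inverse function theorem lets us move the $z_i$ so as to cancel the changes exactly. Finally, prepend $k-1$ coordinates equal to one. The endpoint averages differ from $\bar\mu$ and $\bar\nu$ by $O(k\eta)+o(1)$, as required. The path does not depend on $n$.

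**The ensemble.** Fix a small $\delta>0$, and put $N=\lfloor\delta^2n/L\rfloor$ and $m=LN$. At time $\tau$, let $(G_l,H_l)$, $l\le L$, be independent pairs of real $n\times N$ standard Gaussian matrices, with corresponding entries of $G_l$ and $H_l$ having correlation $r_l(\tau)$. Set

$$G=[G_1,\dots,G_L],\quad H=[H_1,\dots,H_L],\quad W=\tfrac12GG^T,\quad W'=\tfrac12HH^T.$$

Let $Z,Z'$ be further independent standard Gaussian vectors in the space $\mathcal S$ of real symmetric matrices, with the trace inner product. Alice receives $W+\delta\sqrt n\,Z$ and Bob receives $W'+\delta\sqrt n\,Z'$. They form the spectral projectors $P$ and $Q$ of the $m$ largest eigenvalues, and use the states $\rho=P/m$ and $\sigma=Q/m$.

The singular values of an $n\times m'$ standard Gaussian matrix, $m'\le n$, lie within $\sqrt{m'}+y$ of $\sqrt n$ with probability at least $1-2e^{-y^2/2}$. Also $\|Z\|\le2\sqrt n$ with probability $1-o(1)$, where $\|\cdot\|$ is the operator norm [20].

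Write $H=G\Delta+G'\sqrt{1-\Delta^2}$, where $G'$ is an independent copy of $G$ and the diagonal matrix $\Delta$ lists each $r_l$ exactly $N$ times. Apply the singular value bound to $[G,G']$. With probability $1-o(1)$, the matrices $G/\sqrt n$ and $H/\sqrt n$ are within $O(\delta)$ of isometries, and $\|G^TH/n-\Delta\|=O(\delta)$.

By Weyl's inequality, $P$ and $Q$ are then within $O(\delta)$ of $GG^T/n$ and $HH^T/n$. Thus $\|PQ-G\Delta H^T/n\|=O(\delta)$. Both matrices in this difference have rank at most $m$, so

$$F=\|PQ\|_1/m=\bar r(\tau)+O(\delta).$$

We fix $\delta$ small enough that $F>a$ at $\tau=0$ and $F<b$ at $\tau=1$, with probability $1-o(1)$.

**The acceptance probability.** Consider a correct protocol of cost $c$. For large $n$, we can fix its randomness so that its output $f\in\{0,1\}$ has means differing by at least $1/4$ at the two ends of the path. Put

$$\phi(W,W')=\mathbb E_{Z,Z'}\,f(W+\delta\sqrt n\,Z,\ W'+\delta\sqrt n\,Z').$$

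This function is smooth, and it and all its derivatives are bounded.

Let $C_l=G_lH_l^T/N$. For $l\ge k$, define a bilinear form on $\mathcal S^{\otimes k}\times\mathcal S^{\otimes k}$ by

$$\mathcal B_l\Big(\bigotimes_iS_i,\ \bigotimes_iT_i\Big)=\operatorname{tr}\big(S_1C_1T_1\cdots S_{k-1}C_{k-1}T_{k-1}\,S_kC_lT_k\big).$$

We also regard it as a linear functional on $\mathcal S^{\otimes k}\otimes\mathcal S^{\otimes k}$. As shown in Appendix B, Eq. (10) gives the exact identity

$$\mathbb E_1\phi-\mathbb E_0\phi=N\int_0^1\sum_{l\ge k}\dot r_l\,(r_l^2-1)^{k-1}\,\mathbb E_\tau\big[\mathcal B_l(\nabla_W^k\nabla_{W'}^k\phi)\big]\,d\tau. \tag{11}$$

Apart from multiplication by the matrices $C_i$, the form $\mathcal B_l$ pairs each index of one tensor with one index of the other. Hence $\|\mathcal B_l\|\le\|C_1\|\cdots\|C_{k-1}\|\,\|C_l\|$. The factors are independent and have means $O(n/N)=O(1)$, so $\mathbb E\|\mathcal B_l\|=O(1)$.

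Let $\mathcal H_k=(-1)^k\nabla^k\gamma/\gamma$ be the Hermite tensor of the standard Gaussian density $\gamma$ on $\mathcal S$. Differentiating the density gives

$$\nabla_W^k\nabla_{W'}^k\phi=(\delta^2n)^{-k}\,\mathbb E_{Z,Z'}\big[f\,\mathcal H_k(Z)\otimes\mathcal H_k(Z')\big].$$

For fixed $G$ and $H$, we can therefore write

$$\mathcal B_l(\nabla_W^k\nabla_{W'}^k\phi)=k!\,\|\mathcal B_l\|\,(\delta^2n)^{-k}\,\mathbb E[f\,u\cdot v].$$

Here $u=\mathcal H_k(Z)/\sqrt{k!}$, and $v$ is the image of $\mathcal H_k(Z')/\sqrt{k!}$ under a contraction. These vectors are centred, and they are functions of the two inputs, which are now independent.

Every unit linear functional of $u$ or $v$ is a Gaussian polynomial of degree $k$ with $L^2$ norm at most one. Hypercontractivity [21] then gives

$$\|y\cdot u\|_{L^q},\ \|y\cdot v\|_{L^q}\le q^{k/2}\qquad(|y|=1,\ q\ge2). \tag{12}$$

Appendix C deduces that

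$$|\mathbb E[f\,u\cdot v]|=\begin{cases}O_k(c^{k/2})&\text{for one-way protocols},\\ O_k(c^{k-1/2})&\text{for interactive protocols}.\end{cases} \tag{13}$$

Substituting in Eq. (11), we find that $n^{1-k}c^{k/2}$, or $n^{1-k}c^{k-1/2}$, is bounded below by a positive constant. These are the claimed lower bounds. A simultaneous protocol is a special case of a one-way protocol, so Theorem 3 is proved. ∎

## 5. Summary and conclusion

The root fidelity of any two states is the mean of a probability measure on $[0,1]$ whose even moments are the trace integrals in Eq. (5). This reduces worst-case approximation of the Bures distance to approximation of $|x|$ in one variable. The Hellinger distance is optimal among formulas of order one. At order $k$, the best additive error for $F$ is $E_k$ and the best factor for $D_{\rm B}$ is $\kappa_k$.

The same formulas lead to protocols whose cost is optimal up to constant factors. As $\varepsilon\to0$ outside the thresholds, the exponents in Theorem 3(a) are $1-(1+o(1))\varepsilon/\beta$ and $2-(4+o(1))\varepsilon/\beta$.

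We have not determined the cost at the thresholds $\varepsilon=E_k$ and $b=b_k(a)$, or when $\varepsilon$ decreases with $n$. The hard pairs of states are correlated, so the lower bounds do not apply to the independent pairs studied in [2]. Each $M_j$ is monotone under channels, but we make no such claim for the optimal linear combinations.

## Appendix A. Estimation of the trace in Eq. (8)

Call a centred random vector or matrix $z$ an *$\alpha$-noise* if $\mathbb E|\langle y,z\rangle|^2\le\alpha\|y\|_2^2$ for every fixed $y$. For a vector and a matrix respectively, summing over entries gives

$$\mathbb E\|Bz\|_2^2\le\alpha\|B\|_2^2,\qquad \mathbb E\|BzB'\|_2^2\le\alpha\|B\|_2^2\|B'\|_2^2. \tag{A.1}$$

**Sending a vector.** We use random signs, as in [4]. Suppose that a real vector $w$ satisfies $|w|\le R$, with $R$ public. For a shared standard Gaussian vector $g$, send a sign $\epsilon$ with conditional mean $(|w|/R)\operatorname{sgn}(g\cdot w)$. The vector $\sqrt{\pi/2}\,R\,\epsilon g$ has mean $w$ and covariance at most $\pi R^2/2$. Treating complex vectors as real ones and averaging $\ell$ repetitions, we transmit $w$ in $\ell$ bits with an error that is a $(4R^2/\ell)$-noise.

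If $|w|>R$, we say that an overflow occurs. In the analysis we then let the receiver obtain $w$ exactly. The analysed and actual processes agree unless there is an overflow.

Each estimator below is unbiased in the analysed process and has variance $O_j(1)$. Its overflow probability is $O_j(1/\lambda)$, where the integer $\lambda$ multiplies the cost and does not affect the variance bound. Averaging a constant number of copies, and then taking $\lambda$ large, gives any fixed accuracy and confidence. Throughout, $X_1,\dots,X_{2j}$ denotes the sequence $X,Y,\dots,X,Y$.

**Interactive estimator.** Put $c=s^{2j/(2j-1)}$ and $\omega=c^{-1/(2j)}$. By Eq. (9), the bound $\|X_i\|_{2l}^{2l}\le c\,\omega^l$ holds for $l=1$ and $l=2j$. By log-convexity it holds in between. Hölder's inequality then shows that a product of $l$ of these matrices, $1\le l\le2j$, has squared 2-norm at most $c\,\omega^l$.

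Let $w_0=z_0$ be a shared real standard Gaussian vector. For $l=1,\dots,2j-1$, the owner of $X_l$ sends $X_lw_{l-1}$, using $R^2=\lambda c\,\omega^l$ and $\lceil4\lambda c\rceil$ bits. The receiver obtains $w_l=X_lw_{l-1}+z_l$, where $z_l$ is an $\omega^l$-noise conditionally on the past. The terms of

$$X_lw_{l-1}=\sum_{i<l}X_l\cdots X_{i+1}z_i$$

are orthogonal in $L^2$. By Eq. (A.1), its mean squared norm is at most $2jc\,\omega^l$, so Markov's inequality bounds the overflow probability.

Bob computes

$$w_0^TX_{2j}w_{2j-1}=w_0^TX_{2j}\cdots X_1w_0+\sum_{l=1}^{2j-1}w_0^TX_{2j}\cdots X_{l+1}z_l .$$

The first term has mean $\operatorname{tr}[(XY)^j]$ and variance at most 2. Each other term is centred and has second moment at most $\omega^l\cdot c\,\omega^{2j-l}=1$. The cost is $O_j(\lambda c)$.

**Simultaneous estimator.** We quantize a Gaussian sketch of the type used in [5]. Let $\Gamma_1,\dots,\Gamma_{2j}$ be shared independent matrices with $s$ columns and independent $N(0,1/s)$ entries, and put $\Gamma_{2j+1}=\Gamma_1$. The matrix $\widetilde X_l=\Gamma_l^TX_l\Gamma_{l+1}$ has mean squared 2-norm at most $s$. Its owner sends it using $R^2=\lambda s$ and $2\lambda s^2$ bits. Given the $\Gamma_l$, the errors $z_l$ are independent $(2/s)$-noises. The referee computes the unbiased estimator $\operatorname{tr}\prod_l(\widetilde X_l+z_l)$.

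The matrices $\Gamma_l\Gamma_l^T-1$ are also independent $(2/s)$-noises, and every nonempty product of the $X_l$ has squared 2-norm at most $s$. Expand in these noises and iterate Eq. (A.1). In the full trace, a term with $p\ge1$ noises has $p$ intervening products. In an open product, it has $p+1$. Consequently,

$$\mathbb E\Big|\operatorname{tr}\prod_l\widetilde X_l\Big|^2=O_j(1),$$

and each run of fewer than $2j$ cyclically consecutive $\widetilde X_l$ has mean squared 2-norm $O_j(s)$. For the latter, the two outer Gaussian factors are removed using $\mathbb E\,\Gamma_l\Gamma_l^T=1$. The same bound holds for an empty run, which is the $s\times s$ identity.

A term of the estimator containing $p\ge1$ errors $z_l$ contains $p$ runs, and these involve disjoint sets of the $\Gamma_l$. Its second moment is at most $(2/s)^p\,O_j(s^p)=O_j(1)$. This proves the variance bound, at cost $O_j(\lambda s^2)$.

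## Appendix B. Evaluation of the Gaussian integral in Eq. (11)

First take $\phi=\exp(-\operatorname{tr}SW-\operatorname{tr}TW')$ with real positive definite $S,T$. Put

$$\widetilde S=S(1+S)^{-1},\quad \widetilde T=T(1+T)^{-1},\quad K=\widetilde S\widetilde T,\quad R(y)=K(1-yK)^{-1}.$$

Note that $\|K\|<1$.

For one pair of columns $(g,h)$ with correlation $r$, the weight $\exp(-\frac12g^TSg-\frac12h^TTh)$ has mean

$$\ell(r)=\big[\det(1+S)\det(1+T)\det(1-r^2K)\big]^{-1/2}.$$

Thus $\ell'/\ell=r\operatorname{tr}R(r^2)$. Under the normalized weight, the pair is Gaussian with covariance

$$\begin{pmatrix}1+S&rT\\ rS&1+T\end{pmatrix}^{-1}\begin{pmatrix}1&r\\ r&1\end{pmatrix}.$$

Its upper right block is

$$\Xi(r)=r(1+S)^{-1}(1-r^2\widetilde T\widetilde S)^{-1}(1+T)^{-1},$$

so $S\,\Xi(r)\,T=rR(r^2)$.

We have $\mathbb E_\tau\phi=\prod_l\ell(r_l)^N$. Iterating $R(y)=R(1)+(y-1)R(1)R(y)$ gives

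$$R(y)=\sum_{i=0}^{k-2}(y-1)^iR(1)^{i+1}+(y-1)^{k-1}R(1)^{k-1}R(y).$$

By Eq. (10), $\sum_l\dot r_lr_l(r_l^2-1)^i=0$ for $i\le k-2$. Hence

$$\frac d{d\tau}\mathbb E_\tau\phi=N\,(\mathbb E_\tau\phi)\sum_{l\ge k}\dot r_l(r_l^2-1)^{k-1}\,r_l\operatorname{tr}\big[R(1)^{k-1}R(r_l^2)\big].$$

On the other hand, $\nabla_W^k\nabla_{W'}^k\phi=\phi\,S^{\otimes k}\otimes T^{\otimes k}$. Under the normalized weight $\phi$, the matrices $C_1,\dots,C_{k-1},C_l$ remain independent, and $C_i$ has mean $\Xi(r_i)$. Therefore

$$\mathbb E_\tau\big[\mathcal B_l(\nabla_W^k\nabla_{W'}^k\phi)\big]=(\mathbb E_\tau\phi)\,r_l\operatorname{tr}\big[R(1)^{k-1}R(r_l^2)\big].$$

This proves Eq. (11) for these exponentials.

Both sides of Eq. (11) are analytic in complex symmetric $S,T$ with positive definite real parts, and continuous up to purely imaginary $S,T$. Fourier inversion now proves the identity for smooth, compactly supported $\phi$. Smooth cutoffs and dominated convergence extend it to bounded $\phi$ with bounded derivatives, since $\mathbb E_\tau\|\mathcal B_l\|$ is bounded in $\tau$.

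## Appendix C. Proof of the bounds in Eq. (13)

Let the inputs be independent, and let $u$ and $v$ be centred vector functions of Alice's and Bob's inputs that satisfy Eq. (12). For an event $\mathcal E$ of probability $e^{-I}$, Hölder's inequality with $q=2+I$ gives

$$\big|\mathbb E[u\mid\mathcal E]\big|\le e\,(2+I)^{k/2}, \tag{C.1}$$

and likewise for $v$.

**One-way protocols.** Let $\pi$ be the message and $e^{-I}$ its probability. Since $\mathbb Ee^{I}$ is at most the number of possible messages, $\mathbb E(2+I)^{k/2}=O_k(c^{k/2})$. Put $\bar u=\mathbb E[u\mid\pi]$. The output depends only on $\pi$ and on Bob's input, so

$$|\mathbb E[f\,u\cdot v]|\le\mathbb E|\bar u\cdot v|\le2^{k/2}\,\mathbb E|\bar u|=O_k(c^{k/2}).$$

**Interactive protocols.** Following [17], we insert messages that keep the conditional covariances small. That paper treats levels one and two, the latter with a logarithmic loss, and notes that its method extends to higher levels. We use a growing threshold to avoid the loss. By adding one bit, we may assume that the transcript determines $f$.

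Let $\mathcal F_t$ be generated by the first $t$ steps of the enlarged protocol defined next. Conditionally on $\mathcal F_t$, the inputs remain independent. Write $\bar u_t,\bar v_t$ for the conditional means and $\Sigma_t,\Sigma'_t$ for the conditional covariances of $u,v$. Put

$$\Lambda_t=2^k(c+t)^k/c.$$

Step $t$ is as follows.

- If the original protocol has ended, nothing is sent.
- Otherwise, if $\Sigma_{t-1}$ has an eigenvalue $\lambda>\Lambda_t$ with unit eigenvector $y$, Alice sends the integer nearest to $y\cdot(u-\bar u_{t-1})/\sqrt\lambda$. Bob acts in the same way if $\|\Sigma'_{t-1}\|>\Lambda_t$. We call this a *cleaning step*.
- If neither covariance exceeds the threshold, the next original bit is sent.

Initially both covariances have norm at most $2^k\le\Lambda_1$, and a step changes only the speaker's conditional law. By induction, at most one party needs to clean at any step, and the listener's covariance at step $t$ has norm at most $\Lambda_t$.

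Define

$$V_t=\sum_{i\le t}\mathbb E\big[|\bar u_i-\bar u_{i-1}|^2+|\bar v_i-\bar v_{i-1}|^2\,\big|\,\mathcal F_{i-1}\big].$$

In a cleaning step, the variable being rounded has variance one, and its variance given the message is at most $1/4$. Such a step therefore increases $V_t$ by at least $\frac34\Lambda_t$.

The integer sent has second moment at most $9/4$. By the Cauchy–Schwarz inequality, its conditional probabilities satisfy

$$\sum_{i\in\mathbb Z}\sqrt{p_i}\le\Big(\frac{13}4\sum_{i\in\mathbb Z}\frac1{1+i^2}\Big)^{1/2}<4.$$

If $e^{-I_t}$ is the probability of the transcript at time $t$, it follows that $\mathbb Ee^{I_t/2}\le4^t$. Hence $\mathbb EI_t^p=O_p(t^p)$.

Burkholder's inequalities [22] bound the $L^{2p}$ norm of the conditional square function of a Hilbert-space martingale by a constant times the $L^{2p}$ norm of its final value. This holds for $p\ge1$, with a constant depending only on $p$. Together with Eq. (C.1), it gives

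$$\mathbb EV_t^p=O_{k,p}(t^{kp}). \tag{C.2}$$

Let $t_*$ be the step at which the original protocol ends. If $t\ge4c$ is even and $t_*>t$, then at least $t/4$ of the steps in $(t/2,t]$ are cleaning steps. Each has threshold at least $t^k/c$, so $V_t\ge t^{k+1}/(8c)$. By Eq. (C.2), $t_*$ is almost surely finite, and

$$\mathbb E\big[V_{2t}\mathbf 1_{t_*>t}\big]\le\Big(\frac{8c}{t^{k+1}}\Big)^{2k+1}\mathbb EV_{2t}^{2k+2}=O_k\big(t^k(c/t)^{2k+1}\big). \tag{C.3}$$

Finally, consider

$$\Psi_t=(\bar u_t\cdot\bar v_t)^2+\bar v_t^T\Sigma_t\bar v_t+\bar u_t^T\Sigma'_t\bar u_t,\qquad \Psi_0=0.$$

If Alice speaks at step $t$, the first two terms sum to $\mathbb E[(u\cdot\bar v_{t-1})^2\mid\mathcal F_t]$, so their sum is unchanged in conditional mean. The third term increases in conditional mean by at most $\Lambda_t(V_t-V_{t-1})$. The same holds, with the roles exchanged, when Bob speaks.

Summing over dyadic intervals and using Eqs. (C.2) and (C.3), we obtain

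$$\sup_t\mathbb E\Psi_t\le\Lambda_{4c}\,\mathbb EV_{4c}+\sum_{t=4c,\,8c,\,16c,\dots}\Lambda_{2t}\,\mathbb E\big[V_{2t}\mathbf 1_{t_*>t}\big]=O_k(c^{2k-1}),$$

because the summand is $O_k(c^{2k}/t)$. Conditional independence now gives

$$\big|\mathbb E[f\,\mathbf 1_{t_*\le t}\,u\cdot v]\big|\le\mathbb E|\bar u_t\cdot\bar v_t|\le(\mathbb E\Psi_t)^{1/2}=O_k(c^{k-1/2}).$$

Letting $t\to\infty$ proves Eq. (13).
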